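# Worst-Case Storage Capacity of the Hopfield Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Abu-Mostafa and St. Jacques proved that a Hopfield network of $N$ neurons without self-connections cannot make $N+1$ arbitrary vectors stable. It is shown that, in the worst case, only $N^{2/3+o(1)}$ of the $N+1$ vectors can be made stable at once, and that this exponent is exact. For $K$ vectors, the worst-case number is of the order $\max(K^{2/3},K/\sqrt N)$, up to a factor $(\log K)^{1/3}$ that is absent for $K\ge N^{3/2}\log N$. The number of hidden neurons needed to store every set of $K$ vectors is found to be $\frac12\log_2\Delta+O(\log\log\Delta)$, where $\Delta=\min(K,N\log K)$. The impossibility results hold for all real zero-diagonal weights, and the constructions use symmetric weights. Storage means stability, with no requirement on basins of attraction.**

## I. Introduction

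A memory does not choose the data it has to hold. Nevertheless, most capacity estimates for the Hopfield model [9] assume that the stored vectors are random. Abu-Mostafa and St. Jacques [1] asked what can be guaranteed for arbitrary vectors. They proved that if every set of $K\le 2^{N-1}$ binary vectors can be made stable in a zero-diagonal network of $N$ neurons, then $K\le N$.

This theorem does not say how badly the network fails. It leaves open whether the failure can be repaired by discarding a few vectors or by adding a few neurons. We determine the cost of both repairs.

First, there are $N+1$ nearly orthogonal vectors of which no network makes more than $O(N^{2/3}\log^{1/3}N)$ stable. Conversely, every set of $N+1$ vectors contains $N^{2/3}/8$ that can be made stable together. Second, the bound $K\le N$ survives the addition of $\frac12\log N-\frac12\log\log N-O(1)$ hidden neurons, while $\frac12\log N+O(1)$ hidden neurons are enough to break it. Both results are special cases of estimates that cover all $K$ up to $2^N$.

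Section II describes the model. Section III defines the guaranteed capacity, reviews earlier work, and states the main theorem. Its lower bound is proved in Section IV and its upper bound in Section V. Section VI estimates the number of hidden neurons needed to store all the vectors. The Appendix contains the counting results that we use.

## II. The Model

A network has $N$ visible and $H\ge0$ hidden neurons. It is specified by a real $(N+H)\times(N+H)$ matrix $W$ with zero diagonal and a real threshold vector $t$. A state $v\in\{\pm1\}^{N+H}$ is *stable* if

$$\operatorname{sgn}\Big(\sum_j w_{ij}v_j-t_i\Big)=v_i\qquad\text{for all } i,$$

where $\operatorname{sgn}0=+1$. A vector $u\in\{\pm1\}^N$ is *stored* if $(u,h)$ is stable for some $h\in\{\pm1\}^H$. For $H=0$, this is the setting of the theorem in [1].

We do not require $W$ to be symmetric. All the networks that we construct are symmetric, so both theorems below also hold when symmetry is imposed.

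Throughout, $\log$ is to base 2 and $\ln$ is the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. When $K$ vectors are to be stored, we write

$$R=2^H,\qquad M=RK.$$

## III. Guaranteed Capacity

Suppose that we are handed $K$ distinct vectors and may then design the network. How many of them can we be sure to store? Define

$$F_H(K,N)=\min_{S\subseteq\{\pm1\}^N,\ |S|=K}\ \max_{W,t}\ \#\{u\in S: u\text{ is stored}\}.$$

The theorem of [1] says that $F_0(N+1,N)\le N$.

Two vectors at Hamming distance one cannot both be stable, so in fact $F_0(2,N)=1$. This has long been known (see, e.g., [3]), but such a pair costs only one of its two members. For random vectors much more can be stored. The projection rule stores a linear number [10], [13], [16], the count of Cover [4] and the calculation of Gardner [7] give $2N$ vectors for a single neuron, and optimized symmetric weights are studied in [8]. These results give no guarantee for arbitrary sets.

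The closest earlier result that we know is due to Spink [15]. He proved that a quadratic function on the cube has at most $\binom N{\lfloor N/2\rfloor}$ strict local maxima, and his Theorem 3 gives the same bound for the stable states of a directed network. This determines $F_0(2^N,N)$. Applied to a subcube, it gives $F_0(K,N)=O(K/\sqrt{\log K})$. We obtain the correct power of $K$.

*Theorem 1:* For all $N\ge1$, $H\ge0$, and $2\le K\le2^N$,

$$\frac18\min\Big\{K,\ \max\Big(M^{2/3},\frac M{\sqrt N}\Big)\Big\}\ \le\ F_H(K,N)\ \le\ C\Big(M^{2/3}(\log M)^{1/3}+\frac M{\sqrt N}\Big).$$

In particular, without hidden neurons,

$$\tfrac18K^{2/3}\le F_0(K,N)\le CK^{2/3}(\log K)^{1/3}\qquad\text{for }K\le N^{3/2},$$

and $F_0(K,N)=\Theta(K/\sqrt N)$ for $K\ge N^{3/2}\log N$.

The upper bound uses random vectors in a smaller dimension $n$. Combining Spink's bound with a standard uniform convergence argument over the $n^2$ weights would give only the exponent $4/5$. The main point of Section V is that the network can exploit, in effect, only $O(n)$ of its parameters.

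## IV. Stable Subsets

Our networks all come from the following lemma. It is a rank-one form of the projection rule with the diagonal removed [10], [13].

*Lemma 1:* Let $V$ be a set of states. Suppose that, for every neuron $i$, some affine function vanishes on $V$ and has a nonzero $i$th coefficient. Then a symmetric network makes all of $V$ stable.

*Proof:* A generic linear combination of these functions has the form $a\cdot v-b$ with every $a_i\ne0$. Put $w_{ij}=-a_ia_j$ for $i\ne j$, and $t_i=-a_ib$. For $v\in V$,

$$\sum_{j\ne i}w_{ij}v_j-t_i=-a_i(b-a_iv_i)+a_ib=a_i^2v_i.\qquad\blacksquare$$

Fix a set $S$ of $K\ge2$ vectors, and let $d$ be the dimension of its affine hull. Then $1\le d\le\min(N,K-1)$. Choose a set $B$ of $d$ coordinates that parametrize this hull. On $S$, each coordinate outside $B$ is an affine function of those in $B$. The hypothesis of Lemma 1 therefore has to be checked only for the neurons in $B$ and the hidden neurons.

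We give two constructions, one for large $d$ and one for small $d$. The coloring step in the first is an instance of Lovász's criterion for two-colorability of a hypergraph [12].

*Lemma 2:* A symmetric network stores at least $(d+1)/2$ members of $S$.

*Proof:* Choose affinely independent $u^0,\dots,u^d\in S$. For $y\in\mathbb R^{d+1}$, exactly one affine function of the coordinates in $B$ takes the value $y_k$ at $u^k$ for every $k$. Its vector of linear coefficients is $Ay$, where $A$ is a $d\times(d+1)$ matrix of rank $d$. Constant values give a constant function, so the entries of each row of $A$ sum to zero. Deleting column $0$ therefore leaves a nonsingular matrix, and we may number the rows $1,\dots,d$ so that $A_{kk}\ne0$ for all $k$.

On the vertices $0,\dots,d$, draw an arc from $k\ge1$ to $l\ne k$ whenever $A_{kl}\ne0$. Let $Z$ be the set of vertices from which $0$ cannot be reached. The rows indexed by $Z$ are linearly independent, are supported in $Z$, and each have sum zero. This is possible only if $Z$ is empty.

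Color each vertex by the parity of its distance to $0$. Row $k$ has nonzero entries in columns of both colors, namely at $k$ and at the next vertex of a shortest path to $0$. Let $T$ be the larger color class. For each row $k$, choose $l\notin T$ with $A_{kl}\ne0$, and take $y$ to be the $l$th unit vector. The resulting affine function vanishes on $\{u^j:j\in T\}$ and has a nonzero $k$th coefficient. Set all hidden neurons to $+1$, so that the functions $h_j-1$ also vanish, and apply Lemma 1. $\blacksquare$

In the second construction the hidden neurons hold a binary count, as the check bits do in a Berger code [2].

*Lemma 3:* Let $\sigma\in\{\pm1\}^B$ and $S'\subseteq S$. Suppose that the values $\sigma\cdot u_B$, for $u\in S'$, lie in an arithmetic progression with difference 2 and $R$ terms. Then a symmetric network stores $S'$.

*Proof:* As $h$ varies, $\sum_{j=1}^H2^{j-1}h_j$ runs through a progression with difference 2 and $R$ terms. Hence there is a number $b$ such that each $u\in S'$ has an extension $(u,h)$ satisfying

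$$\sigma\cdot u_B+\sum_{j=1}^H2^{j-1}h_j=b.$$

This relation involves every neuron in $B$ and every hidden neuron, so Lemma 1 applies. $\blacksquare$

*Proof of the lower bound in Theorem 1:* For uniformly random $\sigma$, we have $\mathbb E(\sigma\cdot u_B)^2=d$. By Markov's inequality and averaging, some $\sigma$ satisfies $|\sigma\cdot u_B|\le2\sqrt d$ for at least $3K/4$ members of $S$. These values all have the parity of $d$, so they lie in a progression with difference 2 and at most $3\sqrt d$ terms. It can be covered by

$$\lceil3\sqrt d/R\rceil\le\max(1,6\sqrt d/R)$$

progressions of $R$ terms. By Lemma 3, we can store at least $\min\{3K/4,\ M/(8\sqrt d)\}$ vectors.

If this minimum is $3K/4$, we are done. Otherwise we store at least $M/(8\sqrt N)$ vectors. Taking the better of this network and the one in Lemma 2, we also store at least

$$\max\Big(\frac d2,\frac M{8\sqrt d}\Big)\ge\Big(\frac d2\Big)^{1/3}\Big(\frac M{8\sqrt d}\Big)^{2/3}\ge\frac{M^{2/3}}8.\qquad\blacksquare$$

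## V. Unstable Sets

We now study $n$ neurons whose prescribed states $x$ are random and which also receive $q\le2n$ auxiliary inputs $z$. Put $D=3n+1$, so that an affine function of $(x,z)$ has at most $D$ coefficients.

The argument rests on a dichotomy. If many neurons have a small total input at a stable vector, then the vector lies in many thin slabs. If few do, then several of its bits can be predicted simultaneously from the remaining bits. The next two lemmas bound the probabilities of these two events. The first uses the sample compression idea of Littlestone and Warmuth [11].

*Lemma 4:* Let $m\ge D$, $\lambda\ge1$, and $1\le s\le n'\le n$. Fix $z^1,\dots,z^m\in\mathbb R^q$, and let $x^1,\dots,x^m$ be independent and uniform in $\{\pm1\}^{n'}$. Consider the event that some affine function $g$ has at least $s$ of its $x$-coefficients of modulus at least 1 and satisfies $|g(x^k,z^k)|\le\lambda$ for all $k$. Its probability is at most

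$$3^n\,2^m\,n^{D/2}\,(2\lambda/\sqrt s)^m.$$

*Proof:* By Erdős's form of the Littlewood–Offord lemma [6], a randomly signed sum of $s$ numbers of modulus at least 1 falls in a given half-open interval of length 2 with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le s^{-1/2}$. For a fixed $g$ of the stated kind, each inequality $|g(x^k,z^k)|\le\lambda$ therefore has probability at most $p=2\lambda/\sqrt s$.

Fix the positions and signs of $s$ large coefficients, which can be done in at most $3^n$ ways. The admissible coefficient vectors then form a polyhedron in a space of dimension at most $D$. If the polyhedron is nonempty, let $g^*$ be its point of least Euclidean norm. By the optimality conditions and Carathéodory's theorem for cones, $g^*$ is a nonnegative combination of at most $D$ inward normals of active constraints. Thus $g^*$ remains the minimizer if we keep only the $s$ coefficient constraints and the constraints belonging to some set $Q$ of $D$ indices $k$.

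For fixed $Q$, the minimizer of this reduced problem depends only on the $x^k$ with $k\in Q$. It satisfies the constraints of the other indices with conditional probability at most $p^{m-D}$. There are at most $2^m$ sets $Q$, and $p^{-D}\le n^{D/2}$. $\blacksquare$

*Lemma 5:* Fix points $y^1,\dots,y^m$ in a space of dimension at most $D-1$, where $m\ge100D$. Let $x_i^k$, for $1\le i\le\ell$ and $1\le k\le m$, be independent uniform signs. The probability that there are affine functions $g_1,\dots,g_\ell$ with $\operatorname{sgn}g_i(y^k)=x_i^k$ for at least $3\ell m/4$ pairs $(i,k)$ is at most $e^{-\ell m/16}$.

*Proof:* By (A1) in the Appendix, each $g_i$ has at most $(em/D)^D\le e^{m/16}$ possible sign patterns. For each choice of $\ell$ patterns, Hoeffding's inequality bounds the probability of the required agreement by $e^{-\ell m/8}$. $\blacksquare$

We apply the two lemmas to the same vectors but to disjoint coordinates, so that their bounds multiply.

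*Proposition:* Let $n$ be sufficiently large and $q\le2n$. Fix sets $Z_1,\dots,Z_K\subset\mathbb R^q$, each of size at most $R$. Let $x^1,\dots,x^K$ be independent and uniform in $\{\pm1\}^n$. With probability at least $3/4$, the following holds for all affine functions $f_1,\dots,f_n$ of $(x,z)$ such that $f_i$ does not depend on $x_i$.

Call an index $k$ *accepted* if, for some $z^k\in Z_k$, the equation $\operatorname{sgn}f_i(x^k,z^k)=x_i^k$ fails for at most $n/32$ values of $i$. Then at most $C(n\ln n+M/\sqrt n)$ indices are accepted.

*Proof:* Fix $f_1,\dots,f_n$, and let $w_{ij}$ be the coefficient of $x_j$ in $f_i$. For each accepted $k$, fix a suitable $z^k$ and write $y^k=(x^k,z^k)$. We show that a large number of accepted indices forces one of a few unlikely events, none of which refers to the $f_i$.

*Step 1: Scales.* Let $\Lambda$ be the power of two with $8\ln n\le\Lambda<16\ln n$. A *scale* is a number $L\in\{1,2,4,\dots,\Lambda\}$. Put

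$$s_L=\lfloor n/(16L)\rfloor\ge n/(32L).$$

Let $J_i(L)$ consist of $s_L$ indices $j\ne i$ with the largest values of $|w_{ij}|$, and let $\tau_i(L)$ be the smallest of these values. For $I\subseteq\{1,\dots,n\}$, let $f_i^I$ be $f_i$ with the terms $w_{ij}x_j$, $j\in I$, deleted. Then

$$|f_i(y^k)-f_i^I(y^k)|\le L\tau_i(L)\qquad\text{if }|I|\le L\text{ and }I\cap J_i(L)=\emptyset.\tag{1}$$

Call neuron $i$ *$L$-tight at $k$* if $|f_i(y^k)|<2L\tau_i(L)$. Under the conditions of (1), there are two cases.

- If $i$ is not $L$-tight at $k$, then $\operatorname{sgn}f_i^I(y^k)=\operatorname{sgn}f_i(y^k)$. This includes the case $\tau_i(L)=0$, in which the two values are equal.
- If $i$ is $L$-tight at $k$, then $\tau_i(L)>0$. The function $f_i^I/\tau_i(L)$ has $s_L$ of its $x$-coefficients of modulus at least 1, and its modulus at $y^k$ is at most $3L$.

Call an accepted index $k$ *$L$-tight* if at least $n/32$ neurons are $L$-tight at $k$. Let $T_L$ be the set of accepted indices whose smallest tight scale is $L$. Let $T_\infty$ be the set of those that are tight at no scale.

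*Step 2: Prediction.* Say that $I$ *predicts* $k$ if $\operatorname{sgn}f_i^I(y^k)=x_i^k$ for at least three quarters of the $i\in I$. The empty set predicts every $k$.

Suppose that $\ell$ is a scale and that the accepted index $k$ is not $\ell$-tight. We claim that a uniformly random $\ell$-set $I$ predicts $k$ with probability at least $1/2$.

To see this, choose $i$ uniformly in $I$. The probability that $i$ is $\ell$-tight at $k$, or that $\operatorname{sgn}f_i(y^k)\ne x_i^k$, is at most $1/16$. Given $i$, the set $I$ meets $J_i(\ell)$ with probability at most

$$\frac{(\ell-1)s_\ell}{n-1}\le\frac{\ell s_\ell}n\le\frac1{16}.$$

By Step 1, the expected fraction of wrong predictions is at most $1/8$. Markov's inequality proves the claim.

*Step 3: A common slab.* Fix a scale $L$ and put $\ell=\lfloor L/2\rfloor$. Choose independently a uniform $\ell$-set $I$ and a uniform neuron $i_0$. Let $k\in T_L$.

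With probability at least $1/32$, neuron $i_0$ is $L$-tight at $k$. Given $i_0$, the set $I$ predicts $k$ with probability at least $1/2$, by Step 2 if $L\ge2$ and trivially if $L=1$. It meets $J_{i_0}(L)$ with probability at most $\ell s_L/n\le1/32$. Hence, with probability at least $\frac1{32}\cdot\frac{15}{32}>\frac1{70}$, neuron $i_0$ is $L$-tight at $k$, and $I$ predicts $k$ and avoids $J_{i_0}(L)$.

By averaging, one pair $(I,i_0)$ has these properties for at least $|T_L|/70$ indices. So $|T_L|\ge70m$ implies the following event $E_L(m)$. There are an $\ell$-set $I$, a set $T$ of $m$ indices, and points $z^k\in Z_k$ for $k\in T$, such that:

(a) some affine function of $(x_{I^c},z)$ has $s_L$ of its $x$-coefficients of modulus at least 1 and has modulus at most $3L$ at $(x^k_{I^c},z^k)$ for all $k\in T$;

(b) some affine functions $g_i$, $i\in I$, satisfy $\operatorname{sgn}g_i(x^k_{I^c},z^k)=x_i^k$ for at least three quarters of the pairs $(i,k)\in I\times T$.

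*Step 4: Counting.* Let $m\ge100D$. There are at most $2^n$ choices of $I$, and at most $\binom KmR^m\le(eM/m)^m$ choices of $T$ and the $z^k$. Fix these choices. Event (a) depends only on the coordinates outside $I$, and Lemma 4 applies to it with

$$2\lambda/\sqrt s=6L/\sqrt{s_L}\le34L^{3/2}/\sqrt n.$$

Conditionally on those coordinates, Lemma 5 applies to (b). Therefore

$$\Pr E_L(m)\le6^n\,n^{D/2}\left(\frac{68e\,L^{3/2}e^{-\ell/16}M}{m\sqrt n}\right)^m.\tag{2}$$

For a large absolute constant $\gamma$, take

$$m_L=\left\lceil\gamma\Big(e^{-L/100}\frac M{\sqrt n}+\frac{n\ln n}L\Big)\right\rceil.$$

Since $L<16\ln n$, we have $m_L\ge\gamma n/16\ge100D$. Since $\ell\ge(L-1)/2$ and $1/32>2/100$, we can choose $\gamma$ so that the expression in parentheses in (2) is at most $e^{-L/100}$ for every $L$. Increasing $\gamma$ if necessary, we obtain

$$\Pr E_L(m_L)\le6^n\,n^{D/2}\,n^{-\gamma n/100}\le e^{-n}.$$

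It remains to treat $T_\infty$. By Step 2, some $\Lambda$-set predicts at least half of its members. Thus $|T_\infty|\ge2m$ implies that (b) holds for some $\Lambda$-set $I$, some $m$-set $T$, and some choice of the $z^k$. By Lemma 5, this event has probability at most

$$2^n\Big(\frac{eM}m\,e^{-\Lambda/16}\Big)^m\le2^n\Big(\frac{eM}{m\sqrt n}\Big)^m.$$

This is at most $e^{-n}$ for $m=m_\infty=\lceil\gamma(M/\sqrt n+n)\rceil$.

With probability at least $1-(\log\Lambda+2)e^{-n}\ge3/4$, none of these events occurs. Then, for every choice of the $f_i$, the number of accepted indices is at most

$$70\sum_Lm_L+2m_\infty\le C\Big(n\ln n+\frac M{\sqrt n}\Big),$$

because $L$ runs over powers of two. $\blacksquare$

*Proof of the upper bound in Theorem 1:* If $R^2\ge\min(K,N)$, the bound follows from $F_H\le K$. Otherwise, put

$$n=\min\big\{\lceil(M/\log M)^{2/3}\rceil,\ \lfloor N/2\rfloor\big\}.$$

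It suffices to prove that $F_H(K,N)\le C(n\ln n+M/\sqrt n)$. This is trivial for bounded $n$, so let $n$ be large. Then $H\le\min(\log M,\log N)\le n$.

Suppose first that $\ln(2K)<n/4$. Choose independent uniform vectors $x^k,\xi^k\in\{\pm1\}^n$ for $k=1,\dots,K$. Let $u^k$ consist of $x^k$ followed by $N-n$ entries copied from $\xi^k$. The copying pattern is the same for all $k$ and uses each entry at most $N/n$ times.

The distance between two of the $u^k$ is a weighted sum of independent fair bits. The weights sum to $N$ and are at most $N/n$. By Hoeffding's inequality and a union bound, with probability at least $3/4$,

$$\Big|\operatorname{dist}(u^k,u^l)-\frac N2\Big|\le N\sqrt{\frac{\ln(2K)}n}\qquad\text{for all }k\ne l.\tag{3}$$

In particular, the vectors are then distinct.

In any network, the total input of neuron $i\le n$ at a state $(u^k,h)$ is an affine function of $(x^k,\xi^k,h)$ that does not involve $x_i^k$. Condition on the $\xi^k$ and apply the Proposition with $Z_k=\{\xi^k\}\times\{\pm1\}^H$. Every stored vector has an accepted index. With probability at least $1/2$, the set $\{u^1,\dots,u^K\}$ therefore satisfies both (3) and the required bound.

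Suppose next that $\ln(2K)\ge n/4$. For large $n$, this forces $n=\lfloor N/2\rfloor$, and hence $K\ge N^4$. Choose a uniformly random $K$-subset of the cube. By Lemma 6 in the Appendix, a fixed network stores at most a fraction $R/\sqrt N$ of the cube. It stores $m=\lceil9M/\sqrt N\rceil$ or more of our vectors with probability at most

$$\binom Km\Big(\frac R{\sqrt N}\Big)^m\le2^{-m}.$$

By (A2), there are at most $2^{8N^3}$ networks to consider. Since $m>8N^3$, some $K$-set has fewer than $m$ stored members in every network. $\blacksquare$

For $H=0$ and $K=N+1$, the proof gives more than the theorem states. By (3), the vectors have pairwise distances $(\frac12+o(1))N$, so the failure is not caused by close pairs. Moreover, in every network, all but $O(N^{2/3}\log^{1/3}N)$ of them have at least $c(N/\log N)^{2/3}$ unstable neurons.

## VI. Hidden Neurons

We return to the requirement of [1] that all $K$ vectors be stored. How many hidden neurons does this take? Let $H^*(K,N)$ be the least $H$ for which $F_H(K,N)=K$.

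*Theorem 2:* Let $2\le K\le2^N$ and $\Delta=\min(K,N\log K)$. Then

$$\frac{c\,\Delta}{\log(2\Delta)}\le4^{H^*(K,N)}\le C\Delta.$$

If $K\ge N^5$, the lower bound improves to $c\Delta$. Furthermore, $H^*(2^N,N)=\lceil\log(N+1)\rceil$.

*Proof:* For the upper bound, take a $K$-set $S$, with $B$ and $d$ as in Section IV. Spencer's theorem [14] states that, for any $K\times K$ matrix with entries in $[-1,1]$, some signing of the columns makes all row sums at most $C\sqrt K$ in modulus. Since $d<K$, padding with zero columns gives a $\sigma$ with $|\sigma\cdot u_B|\le C\sqrt K$ on $S$. By Hoeffding's inequality, a random $\sigma$ satisfies $|\sigma\cdot u_B|\le\sqrt{2N\ln(4K)}$ on $S$ with positive probability. With the better of the two, Lemma 3 stores $S$ as soon as $R\ge C\sqrt\Delta$.

For the lower bounds, suppose that $F_H(K,N)=K$. We may assume that $\Delta$ is large, and then so are $K$ and $N$.

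Let $K<N^5$. Theorem 1 gives either $R^2\ge cN$ or $K\le CR^2\log(RK)$. In the first case, $R^2\ge c\Delta/\log(2\Delta)$ because $\Delta\le5N\log N$. In the second case, either $R\ge K$ or $\log(RK)\le2\log K$. Both alternatives give $R^2\ge cK/\log K\ge c\Delta/\log(2\Delta)$.

Let $K\ge N^5$. If $R>N/2$, then $R^2\ge\Delta/4$, since $\Delta\le N^2$. Otherwise, put $j=\lceil N/2\rceil+R$. By Lemma 6, the fraction of the cube that a network fails to store is at least

$$2^{-N}\binom Nj\ge\frac{e^{-(2j-N)^2/N}}{N+1}\ge\frac{e^{-9R^2/N}}{2N}=:\varepsilon.$$

The first inequality follows from the usual entropy estimate for a binomial coefficient. Draw $\lceil8N^3/\varepsilon\rceil$ independent uniform vectors. By (A2), the probability that some network stores all of them is at most $2^{8N^3}e^{-8N^3}<1$. Some set of at most this size therefore cannot be stored, and so

$$K\le16N^4e^{9R^2/N}.$$

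Since $N^4\le K^{4/5}$, it follows that $R^2\ge cN\log K\ge c\Delta$.

Finally, Lemma 6 shows that storing the whole cube requires $R\ge N+1$. Lemma 3 shows that this is enough. $\blacksquare$

Taking $K=N+1$ shows that the conclusion $K\le N$ of [1] remains true for $H\le\frac12\log N-\frac12\log\log N-C$, and is false for $H\ge\frac12\log N+C$. More generally, let $2^H=\Theta(N^\theta)$ with $\theta$ fixed. The largest $K$ for which every $K$-set can be stored is then $N^{2\theta+o(1)}$ if $0<\theta<\frac12$, and $2^{\Theta(N^{2\theta-1})}$ if $\frac12<\theta<1$.

## VII. Conclusion

The number of arbitrary vectors that a zero-diagonal Hopfield network is guaranteed to store, out of $K$ given ones, was determined up to a factor $O((\log K)^{1/3})$. It was determined up to a constant factor for $K\ge N^{3/2}\log N$. Out of $N+1$ vectors, the number is $N^{2/3+o(1)}$. The number of hidden neurons needed to store all $K$ vectors was determined up to an additive term $\frac12\log\log(2\Delta)+O(1)$, and up to a constant for $K\ge N^5$. We have not decided whether the remaining logarithmic factors are necessary.

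## Appendix
## Enumeration of Threshold Functions and Stable States

Consider $m\ge D$ points in a space of dimension at most $D-1$. The bound of Cameron and Winder (see [1, Appendix] and [4]) shows that the number of sign patterns that affine functions take on these points is at most

$$2\sum_{i=0}^{D-1}\binom{m-1}i\le\sum_{i=0}^D\binom mi\le\Big(\frac{em}D\Big)^D.\tag{A1}$$

As shown in [1], there are consequently at most $2^{p^2}$ threshold functions of $p\ge4$ binary variables. The stored set depends only on the threshold functions of the neurons. For large $N$ and $H\le N$, the number of possible stored sets is therefore at most

$$2^{(N+H)^3}\le2^{8N^3}.\tag{A2}$$

The case $H=0$ of the next lemma and the decomposition in its proof are due to Spink [15]. We add only the observation that one decomposition serves all hidden states, and we include the construction for completeness.

*Lemma 6:* The number of vectors stored by a network is at most the sum of the $R$ largest binomial coefficients $\binom Nj$. In particular, it is at most $R\,2^N/\sqrt N$.

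*Proof:* For $p\le N$ and $x,y\in\{\pm1\}^p$, say that $x$ *conflicts with $y$ at $i$* if $x_i=1$, $y_i=-1$, and $w_{ij}(x_j-y_j)\le0$ for all $j\le p$. When $p=N$, the input to neuron $i$ at $(x,h)$ is then at most its input at $(y,h)$. These two states cannot both be stable.

Call a set a *tree* if its members can be arranged as the leaves of a binary tree with the following property. Each internal node has a label $i$, a plus child, and a minus child, and every leaf under the plus child conflicts at $i$ with every leaf under the minus child. Two stored members of a tree in $\{\pm1\}^N$ need different hidden states. Such a tree therefore contains at most $R$ stored vectors.

We partition $\{\pm1\}^p$ into trees by induction, starting from a single point for $p=0$. Let $Y$ be a tree in dimension $p-1$. Descend from its root, moving at a node labeled $i$ to the plus child if $w_{ip}\le0$ and to the minus child otherwise. Let $x^*$ be the leaf reached. Split $Y\times\{\pm1\}$ into

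$$Y'=(Y\times\{-1\})\cup\{(x^*,1)\},\qquad Y''=(Y\setminus\{x^*\})\times\{1\}.$$

The set $Y''$ is empty or a tree. To make $Y'$ a tree, replace the leaf $(x^*,-1)$ by a node labeled $p$, with plus child $(x^*,1)$ and minus child $(x^*,-1)$. These two vectors conflict at $p$. At each ancestor of the new node, the only new inequality is the one for $j=p$, and it holds by the rule of descent.

A part of size $a$ thus produces parts of sizes $a+1$ and $a-1$. This is the recursion for the chain sizes in the symmetric chain decomposition of the cube [5], so the two partitions have the same part sizes. The $R$ middle layers of the cube (all layers if $R>N$) meet a symmetric chain of size $a$ in exactly $\min(a,R)$ points. Hence $\sum_Y\min(|Y|,R)$ equals the total size of those layers. $\blacksquare$
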